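# Characterizing linear time subset scanning for continuous, plateau-free scores of additive statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** A score has the 'linear time subset scanning' (LTSS) property if sorting the records by a fixed priority always puts an optimal subset at the top of the list. Neill gave a sufficient condition for scores of two additive statistics. We give a necessary and sufficient condition, for any number of statistics and arbitrary priorities. We assume that records range over an open convex cone, and that the score is continuous and has no plateau above the score of the empty set. The condition combines quasi-convexity along record directions with a single-crossing property. Under the same assumptions we find the least number of priority functions that a score requires, and the least size of a candidate list that stays valid when records are added. For scores definable in an o-minimal structure, this size is either $2^N$ or $\Theta(N^r)$ for $N$ records, where $r$ is an explicit integer. If score values can also be compared in polynomial time, maximization is NP-hard in the first case and polynomial in the second.

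*Keywords*: Algorithms; Directional quasi-convexity; Priority functions; Scan statistics; Subset scan

## 1. Introduction

Subset scan methods detect an event, such as an outbreak of disease, by finding the group of records with the highest score. With $N$ records there are $2^N$ groups, so an exact search must exploit the form of the score. The basic result is theorem 1 of Neill (2012). Suppose that record $i$ carries two numbers $x_i$ and $y_i>0$, and that a subset is scored by a quasi-convex function $F(X,Y)$ of their sums, increasing in $X$. Then, after sorting by $x_i/y_i$, some initial segment of the records is optimal. This conclusion is the LTSS property.

Later work has enlarged the class of problems that can be solved in this way. Speakman *et al.* (2016) treated single-parameter exponential families and record-specific penalties, and Pehlivanian and Neill (2023) treated partitions. These results supply sufficient conditions, and counterexamples are known for particular scores. They leave open whether a new score, outside the known classes, could be handled by a better choice of priority, by several priorities or by some other short list of subsets.

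We answer these questions for scores of any number $d$ of additive statistics. The records range over an open convex cone, for example all vectors of positive counts and baselines. The score is assumed to be *regular*, meaning continuous and without a plateau above the score of the empty set (Section 2.1).

Our main result, theorem 1, is that LTSS holds exactly when two conditions are met. The score must be quasi-convex along the directions in which records point, and the sets of records that improve it locally must be nested. This admits scores that are not quasi-convex, and it yields an explicit priority function. If the conditions fail, every priority function fails on some data set of three records. When the $x_i$ may be arbitrary real numbers, the theorem shows that Neill's hypotheses are necessary for regular scores, up to the sign of $X$.

We then determine what is needed when LTSS fails. Theorem 2 gives the least number of priority functions, and theorem 3 gives the least size of a candidate list that remains valid as further records arrive. For *tame* regular scores, which include the usual closed form statistics, this size is $2^N$ or of exact order $N^r$ for an integer $r<d$ (theorem 4). If values of the score can also be compared in polynomial time, the same dividing line separates NP-hard from polynomial time maximization (theorem 5).

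## 2. Scores of additive statistics

Let $K\subseteq\mathbb R^d$ be a non-empty open convex cone. A *record* is a vector in $K$, and a *data set* $D$ is a finite list of records $x_1,\ldots,x_N$, with repetitions allowed. We identify subsets of $D$ with sets of indices and write $x(S)=\sum_{i\in S}x_i$. A *score* is a function $F$ on $K\cup\{0\}$. A subset $S$, possibly empty, is *optimal* if it maximizes $F\{x(S)\}$.

Values below that of the empty set are irrelevant, so we replace $F$ by $\max\{F-F(0),0\}$. Thus, throughout, $F(0)=0$ and $F\geqslant0$.

Neill's theorem concerns the half-plane $K=\mathbb R\times(0,\infty)$. Positive counts and baselines from $M$ data streams give $K=(0,\infty)^{2M}$. Our running example is the expectation-based Poisson (EBP) score, $F_{\rm EBP}(C,B)=C\log(C/B)+B-C$ for $C>B$, and 0 otherwise.

### 2.1. Regular scores

We call $F$ *regular* if it has the following two properties.

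(R1) $F$ is continuous on $K$ and, for every data set, $w\mapsto F(\sum_iw_ix_i)$ is continuous on $[0,\infty)^N$.

(R2) $F$ is not equal to a positive constant on any non-empty open subset of $K$.

No differentiability is required. Any score that is continuous on $K$ and positively homogeneous of positive degree is regular. This covers the EBP score and its Gaussian and exponential counterparts.

### 2.2. Normals of a score

We need a substitute for the gradient. A unit vector $n$ is a *normal of $F$ at* $P\in K$ if, for some $\delta>0$, the open ball with centre $P-\delta n$ and radius $\delta$ lies in $K$ and $F<F(P)$ on it. In the language of non-smooth analysis, $-n$ is a proximal normal to an upper level set. Let $\Gamma$ be the set of all normals, at all points. If $n$ is a normal at $P$, then

$$n\cdot w<0\quad\Longrightarrow\quad F(P+\varepsilon w)<F(P)\ \text{ for all small }\varepsilon>0,\tag{1}$$

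because $P+\varepsilon w$ lies in the ball.

Normals are easily found in practice. If $F$ is twice continuously differentiable near $P$ and $\nabla F(P)\ne0$, Taylor's theorem shows that the direction of $\nabla F(P)$ is a normal. If $F(P)=\max_\theta\ell(\theta)\cdot P$, then every normal is a positive multiple of some $\ell(\theta)$: for a $\theta$ that attains the maximum at $P$, we have $\ell(\theta)\cdot Q\leqslant F(Q)<\ell(\theta)\cdot P$ for all $Q$ in the ball.

The next lemma shows that any continuous score has enough normals. It is a geometric form of the mean value inequality of Clarke and Ledyaev (1994), and we prove the version that we need.

*Lemma 1.* Let $F$ be continuous on $K$, let $A\subset K$ be non-empty, compact and convex, and let $P\in K$ satisfy $F(P)>\max_AF$. Then some $n\in\Gamma$ satisfies $n\cdot P>\max_{a\in A}n\cdot a$.

*Proof.* Put $t=F(P)$ and let $\mathbb B$ be the closed unit ball. Choose $\delta>0$ such that $\mathrm{conv}(A\cup\{P\})+2\delta\mathbb B\subset K$ and $F<t$ on $A+2\delta\mathbb B$. Fix $a_0\in A$ and, for $0\leqslant\theta\leqslant1$, define

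$$P_\theta=(1-\theta)a_0+\theta P,\qquad A_\theta=\mathrm{conv}\{(A+\delta\mathbb B)\cup\{P_\theta\}\}.$$

These compact convex sets increase continuously with $\theta$. The set $U=\{Q\in A_1+\delta\mathbb B:F(Q)\geqslant t\}$ is compact. Its distance from $A_0$ exceeds $\delta$, and its distance from $A_1$ is 0, so its distance from some $A_\theta$ equals $\delta$. Take $Z\in A_\theta$ and $Q\in U$ at this distance, and put $n=(Q-Z)/\delta$.

The open ball of radius $\delta$ about $Z$ lies in $A_1+\delta\mathbb B$ and misses $U$. On it $F<t\leqslant F(Q)$, so $n$ is a normal at $Q$.

As $Z$ is the point of $A_\theta$ nearest to $Q$, it maximizes $x\mapsto n\cdot x$ over $A_\theta$. Also $Z\notin A_0$, so $Z$ is a convex combination of $P_\theta$ and a point of $A_0$, with positive weight on $P_\theta$. Hence $P_\theta$ is a maximizer too, and $n\cdot P_\theta\geqslant\max_{a\in A}n\cdot a+\delta$. Since $P_\theta$ lies between $a_0$ and $P$, the result follows. ∎

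## 3. Characterizing linear time subset scanning

A *priority function* is any function $G:K\to\mathbb R$. It is fixed before the data are seen, but it need not be continuous or scale invariant. When a data set is sorted by non-increasing priority, a *prefix* consists of the first $j$ records, for some $0\leqslant j\leqslant N$. We say that $F$ has the *LTSS property with priority $G$* if some prefix is optimal for every data set, however ties are broken.

For a normal $n$ let $K_n=\{x\in K:n\cdot x>0\}$. Our two conditions are as follows.

(DQ) *Directional quasi-convexity*: $F(P+su)\leqslant\max\{F(P),F(P+u)\}$ for all $P,u\in K$ and $0<s<1$.

(SC) *Single crossing*: for all $n,n'\in\Gamma$, either $K_n\subseteq K_{n'}$ or $K_{n'}\subseteq K_n$.

Under (R1), condition (DQ) extends to $P=0$. We say that $G$ *respects* $n$ if $n\cdot u>0>n\cdot v$ implies $G(u)>G(v)$.

**Theorem 1.** For a regular score $F$ the following statements are equivalent.

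(a) $F$ has the LTSS property with some priority function.

(b) Some priority function yields an optimal prefix for every data set of three records.

(c) $F$ satisfies (DQ) and (SC).

When they hold, any priority function that respects all normals may be used. One such function is

$$G(x)=\sum_k2^{-k}\,\mathbf 1\{x\in\overline{K_{n_k}}\},\tag{2}$$

where $n_1,n_2,\ldots$ is a dense sequence in $\Gamma$ and the bar denotes closure. The implication from (c) to (a) needs only (R1).

The number three in (b) cannot be lowered, since $G=F$ works for two records whatever the score. Two examples clarify the hypotheses.

(a) *Example 1*: quasi-convexity is not necessary. On $K=(0,\infty)^2$ let $F(X,Y)=\max(X-Y,XY)$. This regular score is not quasi-convex, since $F(2,2)>F(3,1)=F(1,3)$. It satisfies (DQ), because $X-Y$ is linear and $XY$ increases along record directions. By corollary 2 below it has the LTSS property.

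(b) *Example 2*: assumption (R2) cannot be dropped. On $K=(0,\infty)$ let $F(s)=\min(s,1)$ for $s\leqslant3$ and $F(s)=\max(4-s,s-3)$ for $s\geqslant3$. Then (DQ) fails, but LTSS holds with $G(x)=x$. To see this, let $T$ be the total of the records. If $T\leqslant1$ or $T\geqslant4$, the full set is optimal. Otherwise all scores are at most 1, and if no record exceeds 3 then some prefix sum lies in $[1,3]$. If one record exceeds 3, subsets without it score less than $T-3\leqslant F(T)$. By convexity on $[3,4]$, the best subset with it is that record alone or the full set.

### 3.1. Proof of sufficiency by inclusion

We first check that, under (SC), function (2) respects every normal. If $n\cdot u>0>n\cdot v$, the same inequalities hold for some $n_k$, so $\overline{K_{n_k}}$ contains $u$ but not $v$. The closures are nested, so each one that contains $v$ also contains $u$. Hence $G(u)>G(v)$.

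Now assume (R1) and (DQ), and let $G$ respect all normals. We use the inclusion argument of Neill (2012), with lemma 1 replacing his calculation in the plane. Suppose that an optimal subset $S$ is not a prefix. Let $u$ be the last record in $S$, let $v$ be the first record outside $S$ and put $P=x(S)$. Then $v$ precedes $u$, so $G(v)\geqslant G(u)$. We claim that

$$F(P)\leqslant\max\{F(P-u),F(P+v)\}.\tag{3}$$

Suppose not. Fix $e\in K$. By (R1), inequality (3) still fails after replacing $P$ by $P+\varepsilon e$ for small $\varepsilon>0$, so we may assume that $P-u\in K$. The segment $A$ from $P-u$ to $P+v$ has direction $u+v\in K$, and (DQ) gives $F(P)>\max_AF$. Lemma 1 provides a normal with $n\cdot u>0>n\cdot v$. Thus $G(u)>G(v)$, which is a contradiction.

By inequality (3), either deleting $u$ or adding $v$ leaves the subset optimal. Each operation reduces the position of the last included record minus that of the first excluded record. After finitely many steps we reach an optimal prefix. Thus (c) implies (a), and clearly (a) implies (b).

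This proof also covers records on the boundary of $K$, such as those with a zero count, if $F$ extends to the larger cone that they generate and the continuity in the weights in (R1) is retained. Indeed, function (2) respects the normals on all of $\overline K$, the shift by $\varepsilon e$ moves the segment into $K$, and (DQ) extends by continuity to directions in $\overline K$.

### 3.2. Proof of necessity by forcing

Call a subset $S$ of $D$ *forced* if there is one further record $z$ such that $S\cup\{z\}$ is the only optimal subset of $D\cup\{z\}$. A valid priority function must rank all records of a forced subset ahead of the other records of $D$. We give two ways of forcing subsets.

*Lemma 2.* Assume (R1). Let $n\in\Gamma$, and let $x_1,\ldots,x_N$ be records with $n\cdot x_i\neq0$. For all small $\varepsilon>0$, the subset $S=\{i:n\cdot x_i>0\}$ is forced in the data set $\varepsilon x_1,\ldots,\varepsilon x_N$.

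*Proof.* Let $n$ be a normal at $P$, so that $F(P)>0$. Put $z=P-\varepsilon x(S)$, which lies in $K$ for small $\varepsilon$. The sum of $T\cup\{z\}$ is $P+\varepsilon\{x(T)-x(S)\}$. For $T\neq S$ we have $n\cdot\{x(T)-x(S)\}<0$, so by property (1) the score is below $F(P)$. By (R1), the scores of subsets without $z$ tend to 0 with $\varepsilon$. ∎

For $P,u\in K$ write $f(s)=F(P+su)$, and let $\mathcal M(P,u)$ be the set of maximizers of $f$ on $[0,1]$. Let $W$ be the open set of pairs $(P,u)$ for which neither 0 nor 1 is a maximizer. Condition (DQ) fails exactly when $W$ is non-empty.

*Lemma 3.* Let $F$ be regular and suppose that (DQ) fails.

(a) The pairs in $W$ for which $\mathcal M(P,u)$ has non-empty interior form a meagre set.

(b) For every $N$ there is a data set of $N$ records in which all $2^N$ subsets are forced.

*Proof.* For rational $0\leqslant\alpha<\beta\leqslant1$, let $W_{\alpha\beta}$ be the set of pairs in $W$ with $[\alpha,\beta]\subseteq\mathcal M(P,u)$. This set is closed in $W$. Suppose that it has an interior point. The map $(P,u)\mapsto(P+\alpha u,P+\beta u)$ is a linear isomorphism, so within $W_{\alpha\beta}$ we can hold $P+\alpha u$ fixed while $P+\beta u$ ranges over an open set. On that open set $F$ equals the constant $F(P+\alpha u)>0$, contrary to (R2). Each $W_{\alpha\beta}$ is therefore nowhere dense, which proves part (a).

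By Baire's theorem there is a pair $(P,u)\in W$ whose closed set $\mathcal M=\mathcal M(P,u)$ is nowhere dense. Fix $m\in\mathcal M$. Choose $a_1,\ldots,a_N>0$ so small that $\sum_ia_i<\min(m,1-m)$ and that $F(su)<f(m)$ for $0\leqslant s\leqslant\sum_ia_i$. We also require

$$m+a(T)-a(S)\notin\mathcal M\qquad\text{for all }S\neq T.$$

This is possible, because each of these finitely many requirements excludes a nowhere dense set of vectors $(a_1,\ldots,a_N)$.

Take the records $a_iu$. Given $S$, add the record $z=P+\{m-a(S)\}u$. The subset $T\cup\{z\}$ has score $f\{m+a(T)-a(S)\}$, which is below $f(m)$ unless $T=S$. Subsets without $z$ also score below $f(m)$. Thus $S$ is forced. ∎

To finish the proof of theorem 1, suppose that (c) fails. If (DQ) fails, lemma 3 gives a data set of two records in which both singletons are forced.

If (SC) fails, take normals with $K_n\not\subseteq K_{n'}$ and $K_{n'}\not\subseteq K_n$. Since $K$ is open, there are records $u$ and $v$ with $n\cdot u>0>n'\cdot u$ and $n'\cdot v>0>n\cdot v$. By lemma 2, both singletons are forced in the data set $\varepsilon u,\varepsilon v$.

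In either case, statement (b) would require each of two records to precede the other. Hence (b) implies (c). ∎

The argument rules out every total order on $K$, so a fixed rule for breaking ties would not enlarge the class of scores.

### 3.3. Scores of counts and baselines

*Corollary 1.* Let $d\geqslant2$ and $K=\mathbb R^{d-1}\times(0,\infty)$, with records $(x,y)$. A regular score has the LTSS property if and only if $F(X,Y)=f(a\cdot X,Y)$ for a unit vector $a$ and a quasi-convex function $f$ that is non-decreasing in its first argument. The priority can then be taken as $a\cdot x/y$.

*Proof.* Write normals as $(n_X,n_Y)$. The set $K_n$ meets the hyperplane $y=1$ in $\{x:n_X\cdot x>-n_Y\}$. Half-spaces of $\mathbb R^{d-1}$ are nested only if they face the same way. Thus (SC) makes every $n_X$ a non-negative multiple of one unit vector $a$.

If $F(X,Y)>F(X',Y)$, then lemma 1, with $A$ a single point, gives $a\cdot X>a\cdot X'$. Hence $F=f(a\cdot X,Y)$ with $f$ non-decreasing in its first argument. On segments with constant $Y$ the function $f$ is monotone, and (DQ) applies to all other segments. So $f$ is quasi-convex.

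Conversely, such a score satisfies (DQ). Property (1) gives $n_X\cdot w\geqslant0$ whenever $a\cdot w\geqslant0$, so $n_X$ is a non-negative multiple of $a$. Therefore $a\cdot x/y$ respects every normal. ∎

For $d=2$, the necessity in corollary 1 is the converse of Neill's theorem for regular scores. For larger $d$, it says that unrestricted statistics can enter only through one linear combination. Positivity of the counts allows more.

*Corollary 2.* Let $K=(0,\infty)^2$. A regular score has the LTSS property if and only if it satisfies (DQ) and is non-decreasing in at least one of its two arguments. If that argument is $X$, the priority can be taken as $x/y$.

*Proof.* Assume LTSS. Condition (DQ) with $P=0$ shows that $F$ is non-decreasing along rays from the origin. By property (1), a normal at $P$ therefore has $n\cdot P\geqslant0$. Thus $n_X<0$ implies $K_n=\{x/y<s\}$, and $n_Y<0$ implies $K_n=\{x/y>s'\}$, with $s,s'\in(0,\infty)$. Sets of these two kinds are never nested. So either all normals have $n_X\geqslant0$ or all have $n_Y\geqslant0$, and lemma 1 gives monotonicity in the corresponding argument.

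Conversely, monotonicity in $X$ and property (1) give $n_X\geqslant0$, so $x/y$ respects every normal. ∎

### 3.4. Extension to several priority functions

Neill (2012) handled two-sided statistics by sorting twice. In general, we say that $G_1,\ldots,G_k$ *scan* $F$ if, for every data set and however ties are broken, a prefix of one of the $k$ orderings is optimal. The *width* of $F$ is the supremum of the number of normals whose sets $K_n$ are pairwise incomparable under inclusion.

**Theorem 2.** Let $F$ be regular and not identically 0. If (DQ) fails or the width is infinite, no finite set of priority functions scans $F$. Otherwise, the least number of priority functions that scan $F$ equals its width.

The inclusion argument works within one ordering only. We replace it by the following description of optimal subsets.

*Lemma 4.* Let $F$ be regular and satisfy (DQ), and let $D$ have positive optimal score. Then there are a normal $n$ and disjoint subsets $I$ and $O$ of $D$ such that

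(a) $n\cdot x_i>0$ for $i\in I$ and $n\cdot x_i<0$ for $i\in O$, and

(b) every $S$ with $I\subseteq S\subseteq D\setminus O$ is optimal.

*Proof.* We first strengthen (DQ). Consider a segment from $P\in K\cup\{0\}$ to $P+u$, with $u\in K$ and $u\ne0$. Suppose that the maximum $t>0$ of $F$ on it is attained at an interior point $Q_0$. We claim that both end points have score $t$.

Otherwise one end point $E$ has $F(E)<t$, and (DQ) gives $F(E')=t$ for the other. Moving $E$ slightly along the segment, we may assume that $E\in K$. Let $Q$ be any point of $\mathbb R^d$ sufficiently near the midpoint of $Q_0$ and $E'$. Then $Q$ lies between $E'$ and a point near $E$, whereas $Q_0$ lies between $Q$ and another point near $E$. Both points near $E$ score below $t$, and (DQ) applies to both new segments because $K$ is open. The first segment gives $F(Q)\leqslant t$ and the second gives $F(Q)\geqslant t$. This contradicts (R2), and the claim follows.

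Let $g(w)=F(\sum_iw_ix_i)$ on $[0,1]^N$. By the claim, a maximizer of $g$ remains a maximizer when any fractional co-ordinate is set to 0 or to 1. Choose a maximizer $w^*$ with as many fractional co-ordinates as possible, and put $I=\{i:w_i^*=1\}$ and $O=\{i:w_i^*=0\}$. Every rounding of $w^*$ is a maximizer, which proves part (b). In particular $I$ is non-empty, since the empty set is not optimal.

Let $e_i$ denote the unit co-ordinate vectors, and consider the simplex with vertices $w^*-e_i/2$ for $i\in I$ and $w^*+e_i/2$ for $i\in O$. Each of its points has more fractional co-ordinates than $w^*$, so $g<g(w^*)$ on the simplex. Its image under $w\mapsto\sum_iw_ix_i$ is compact and convex, and lies in $K$ because $I$ is non-empty. Lemma 1, applied to this image and the point $\sum_iw_i^*x_i$, gives part (a). ∎

*Proof of theorem 2.* If $k$ priority functions scan $F$, every forced subset of $D$ is a prefix of one of the $k$ orderings of $D$. When (DQ) fails, lemma 3 would then give $2^N\leqslant k(N+1)$ for all $N$, which is impossible.

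Next let $n_1,\ldots,n_h$ have pairwise incomparable sets $K_{n_a}$. For each $a\neq b$, choose a record $u_{ab}$ with $n_a\cdot u_{ab}>0>n_b\cdot u_{ab}$ that is orthogonal to none of these normals. After scaling all these records by a small $\varepsilon$, lemma 2 gives $h$ forced subsets, none containing another. The prefixes of one ordering are nested, so $k\geqslant h$.

Finally, assume (DQ) and let the width be $k<\infty$. A partially ordered set of finite width $k$, whether finite or infinite, is a union of $k$ chains (Dilworth, 1950). Hence $\Gamma=\Gamma_1\cup\cdots\cup\Gamma_k$, with nested sets $K_n$ in each part. Define $G_j$ by formula (2), using a dense sequence in $\Gamma_j$. As in Section 3.1, $G_j$ respects every normal in $\Gamma_j$.

If a data set has optimal score 0, the empty prefix is optimal. Otherwise take $n$, $I$ and $O$ from lemma 4, with $n\in\Gamma_j$ say. Then $G_j$ ranks all of $I$ strictly ahead of all of $O$, so its shortest prefix containing $I$ is optimal. ∎

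## 4. Scanning beyond priority functions

### 4.1. Candidate lists

The prefixes of a data set remain useful when it is merged with other records, as happens when spatial neighbourhoods overlap. We take this feature as a definition. A family $\mathcal L$ of subsets of $D$ is a *complete list* if, for every further data set $E$, some optimal subset of $D\cup E$ meets $D$ in a member of $\mathcal L$. The family may depend on $D$ in any way. Taking $E$ empty shows that it contains an optimal subset of $D$.

Let $L(N)$ be the least number such that every data set of $N$ records has a complete list of at most that size. LTSS implies that $L(N)\leqslant N+1$.

A *pattern* of $D$ is a vector $(\mathrm{sgn}(n\cdot x_1),\ldots,\mathrm{sgn}(n\cdot x_N))$, with $n\in\Gamma$, that has no zero entry. Let $\pi(N)$ be the largest number of patterns of a data set of $N$ records.

**Theorem 3.** Let $F$ be regular and not identically 0, and let $N\geqslant1$. If (DQ) fails then $L(N)=2^N$. If (DQ) holds then

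$$L(N)=\pi(N)\leqslant2\sum_{j=0}^{d-1}\binom{N-1}{j}.$$

*Proof.* A complete list contains every forced subset. Lemma 3 therefore proves the first statement, and lemma 2 gives $L(N)\geqslant\pi(N)$.

Assume (DQ) and fix $D$. For each $E$ such that $D\cup E$ has positive optimal score, apply lemma 4 and intersect $I$ and $O$ with $D$. At least one and only finitely many pairs of intersections arise. Choose one associated normal for each pair.

Perturb the records of $D$ so that none is orthogonal to a chosen normal, keeping all non-zero signs. The chosen normals give at most $\pi(N)$ patterns on the perturbed records. For each pair, the set of positive entries of its pattern contains $I\cap D$ and avoids $O\cap D$. By part (b) of lemma 4, these index sets form a complete list for the original $D$; when $D\cup E$ has optimal score 0, any of them will serve. Thus $L(N)\leqslant\pi(N)$.

The last inequality is the bound on the number of regions formed by $N$ hyperplanes through the origin of $\mathbb R^d$ (Cover, 1965). ∎

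### 4.2. Growth rates and computational complexity

We call $F$ *tame* if its graph is definable in an o-minimal expansion of the real field. By Wilkie (1996), this includes scores built from arithmetic operations, exponentials and logarithms, with finitely many cases and maximization over finitely many real parameters. We use the following facts (van den Dries, 1998).

(a) The dimension of definable sets does not increase under definable maps, and it is additive for families with fibres of constant dimension. A definable set with empty interior is nowhere dense, and on the line it is finite.

(b) The members of a definable family have a bounded number of connected components.

(c) A definable set of dimension $r$ contains an $r$-dimensional $C^1$-manifold.

(d) A definable function of one variable is constant or strictly monotone on each of finitely many intervals, which cover its domain apart from finitely many points.

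Let $\Gamma_0$ be the set of normals $n$ for which $n\cdot x$ takes both signs on $K$. For tame $F$ this set is definable. The *rank* of $F$ is its dimension $r\leqslant d-1$, with $r=0$ if $\Gamma_0$ is empty.

**Theorem 4.** Let $F$ be regular, tame and not identically 0, with rank $r$. If (DQ) holds then $L(N)=\Theta(N^r)$, with constants depending on $F$.

*Proof.* By theorem 3 we must estimate $\pi(N)$. Normals outside $\Gamma_0$ contribute at most the two constant patterns.

For the upper bound, consider the $(r+1)$-tuples of vectors that are all orthogonal to a common $n\in\Gamma_0$. They form a definable set of dimension at most $r+(r+1)(d-1)<(r+1)d$. Patterns survive small perturbations of the records, so we may assume that no $n\in\Gamma_0$ is orthogonal to more than $r$ records.

For a pattern $\sigma$ arising from $\Gamma_0$, let $V=\{n\in\Gamma_0:\sigma_i\,n\cdot x_i\geqslant0\text{ for all }i\}$. Choose $n\in V$ for which $J=\{i:n\cdot x_i=0\}$ is maximal; then $|J|\leqslant r$. Let $H$ be the connected component containing $n$ of

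$$\{n'\in\Gamma_0:n'\cdot x_i=0\text{ for all }i\in J\}.$$

By maximality, points of $H\cap V$ satisfy strict inequalities for $i\notin J$. Hence $H\cap V$ is both open and closed in $H$, and so equals $H$. It follows that $\sigma$ is determined by $J$, $H$ and its own entries on $J$. By fact (b), the number of choices is $O\{\sum_{j\leqslant r}2^j\binom Nj\}=O(N^r)$.

For the lower bound we may assume that $r\geqslant1$. Take an $r$-dimensional $C^1$-manifold in $\Gamma_0$ and a point $n_0$ on it. Its tangent space at $n_0$ lies in $n_0^\perp$. The set $K\cap n_0^\perp$ is non-empty and relatively open, so it spans $n_0^\perp$. It therefore contains $u_1,\ldots,u_r$ that define independent linear functionals on the tangent space.

By the inverse function theorem, the functions $\phi_j(n)=(n\cdot u_j)/(n\cdot n_0)$ map a neighbourhood of $n_0$ in the manifold onto a neighbourhood of 0 in $\mathbb R^r$. For each $j$ take the records $u_j-sn_0$, for $\lfloor N/r\rfloor$ distinct small values of $s$. Near $n_0$, the sign of $n\cdot(u_j-sn_0)$ is that of $\phi_j(n)-s$. These records thus have at least $(\lfloor N/r\rfloor+1)^r$ patterns. Repeating a record brings their number up to $N$. ∎

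Theorems 3 and 4 concern lists. The next result applies to all algorithms.

**Theorem 5.** Fix a regular tame score $F$ whose values at rational points can be compared in polynomial time, for example a regular semialgebraic score defined over the rationals. Consider finding an optimal subset of a data set with rational entries. If (DQ) holds, this can be done in polynomial time. Otherwise it is NP-hard.

*Proof.* Assume (DQ), and discard any zero records. Either the empty set is optimal or, by perturbing the normal in lemma 4, some optimal subset equals $\{i:n\cdot x_i>0\}$ for a vector $n$ that is orthogonal to no record. There are $O(N^{d-1})$ such subsets. They can be listed by inserting the records one at a time and testing each sign vector by linear programming. We then compare their scores.

Suppose that (DQ) fails. The meagre set in part (a) of lemma 3 is definable, and so is nowhere dense. Hence $W$ contains a rational pair $(P,u)$ for which $\mathcal M(P,u)$ is finite. Fix a maximizer $m$ and put $t=f(m)>0$. By continuity and fact (d), there is an interval $[\alpha,\beta]\subset(0,1)$ with rational end points and with $m$ in its interior, on which $f>t/2$, and on which $f$ increases strictly up to $m$ and then decreases strictly. Fix a rational $c>0$ such that $[m-3c,m+3c]\subseteq[\alpha,\beta]$ and $F(su)<t/2$ for $0\leqslant s\leqslant2c$. All these choices depend only on $F$.

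We reduce from the subset sum problem (Karp, 1972). Given positive integers $a_1,\ldots,a_N$ and an integer $0\leqslant b\leqslant\sum_ia_i$, it asks whether $a(S)=b$ for some $S$. Put $\eta=c/\sum_ia_i$. By bisection, comparing adjacent grid points, we find in polynomial time a maximizer $m'$ of $f$ on $\eta\mathbb Z\cap[\alpha,\beta]$. Then $|m'-m|<\eta$, and only an adjacent grid point can tie with $m'$.

Form the records $2\eta a_iu$ and $z=P+(m'-2\eta b)u$. Subsets without $z$ score below $t/2$. The subset $S\cup\{z\}$ has score

$$f[m'+2\eta\{a(S)-b\}],$$

whose argument lies in $[\alpha,\beta]$. This score equals $f(m')$ if $a(S)=b$ and is smaller otherwise. Thus any optimal subset reveals a solution if one exists. ∎

In particular, let $F(X,Y)$ be regular and non-decreasing in $X$, on the half-plane or the positive quadrant. Its normals have $n_X\geqslant0$, so $x/y$ respects them all. Therefore *either the ratio $x/y$ is a valid priority, or $L(N)=2^N$*. In the second case, under the assumptions of theorem 5, maximization is NP-hard.

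### 4.3. Comparison with related results

The closest earlier results are those of Neill (2012) and Speakman *et al.* (2016). Neill's sufficient condition needs no continuity; for scores satisfying (R1) it is a special case of Section 3.1. Speakman *et al.* expressed likelihood ratio scores as maxima, over the relative risk, of additive functions. This gave priorities for non-separable exponential families and lists of $O(N)$ subsets for penalized scores. Our normals play the role of those additive functions for scores that have no such representation. Ordering by a ratio also solves the partition problems of Chakravarty *et al.* (1982) and Pehlivanian and Neill (2023), which we do not consider.

Both of our conditions have precedents. Hwang and Rothblum (1996) showed that directional quasi-convexity suffices for a maximum to occur at an extreme point. Combined with vertex enumeration, as in Onn and Rothblum (2004), this already gives polynomial time maximization under (DQ), with $O(N^{d-1})$ candidates. We claim no novelty for that half of theorem 5. Han *et al.* (2026) have given further tractable cases of convex and quasi-convex maximization, through conditions on the feasible set. Condition (SC) is a single-crossing property of the kind used by Milgrom and Shannon (1994), and the upper bound on patterns in theorem 4 is of a known type (Basu, 2010).

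Converse theorems are known in other settings, including adjacent vertex methods (Martos, 1965) and index rules for scheduling (Rothkopf and Smith, 1984). To our knowledge, the characterization of LTSS, the exact number of priority functions, the exact list size with its growth rate, and the hardness of every score in theorem 5 that violates (DQ) are new.

## 5. Applications to scan statistics

### 5.1. Bregman divergences

Neill (2012) asked whether all Bregman divergences have the LTSS property, and showed that $(C-B)^2/\{(C+1)(B+1)^2\}$ does not. On the ray $C=2B$ this score is positive and tends to 0 at both ends, so it violates (DQ). By theorem 5 it is NP-hard to maximize.

Corollary 2 settles the question for all power divergences of positive degree. On $K=(0,\infty)^2$, let $F=B^\beta h(C/B)$ for $C>B$ and $F=0$ otherwise, where $\beta>0$, $h(1)=h'(1)=0$ and $h''(q)=q^{\beta-2}$. The value $\beta=1$ gives the EBP score and $\beta=2$ gives squared error. *This score has the LTSS property if and only if $\beta\leqslant2$.*

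To see this, note that for $q>1$ the second derivative of $h^{1/\beta}$ has the sign of $hh''-(1-1/\beta)h'^2$. This is positive when $\beta\leqslant1$. When $\beta>1$ it is a positive multiple of

$$(2-\beta)q^{\beta-1}+(\beta-1)q^{\beta-2}-1.$$

The last expression vanishes at $q=1$ and has derivative $(2-\beta)(\beta-1)q^{\beta-3}(q-1)$, so it has the sign of $2-\beta$.

For $\beta\leqslant2$, it follows that $F^{1/\beta}$ is convex and non-decreasing in $C$, and corollary 2 applies. For $\beta>2$, the function $F^{1/\beta}=B\,h(C/B)^{1/\beta}$ has negative second derivative in every non-radial direction on $\{C>B\}$. There $\partial F/\partial C>0>\partial F/\partial B$, so the tangent to a level curve has a direction in $K$. This direction is not radial, because $F$ has positive radial derivative. The score thus has a strict local maximum along the tangent, and (DQ) fails.

### 5.2. Penalized scans

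Give each record a real-valued penalty, with sum $\Delta$, and let $F=\max\{0,F_{\rm EBP}(C,B)+\Delta\}$ on $K=(0,\infty)^2\times\mathbb R$. This score is convex, homogeneous and tame. By Section 2.2, its normals are proportional to $(\log q,1-q,1)$ with $q\geqslant1$, and every $q>1$ occurs. The rank is 1, so $L(N)=\Theta(N)$. This matches the order of the list of Speakman *et al.* (2016).

The width, however, is infinite. For a record with count $q>1$ and baseline 1, the expression $q\log q'+1-q'$ is uniquely maximized at $q'=q$. Given $q'\neq q$, a suitable penalty therefore places this record in the set $K_n$ for $q$ but not in that for $q'$. Thus a linear list exists although no finite set of priority functions scans the score.

### 5.3. Multivariate scans

Following Kulldorff *et al.* (2007), add the scores of $M$ independent streams, so that $F=\sum_{m=1}^MF_{\rm EBP}(C_m,B_m)$ on $K=(0,\infty)^{2M}$. Neill *et al.* (2013) developed fast searches for scores of this form.

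The score is convex, homogeneous and tame. Its normals are proportional to $(\log q_m,1-q_m)_{m=1}^M$ with all $q_m\geqslant1$, and every $q\in(1,\infty)^M$ occurs. These last normals lie in $\Gamma_0$, and they are distinct because $(q-1)/\log q$ is strictly increasing. Hence the rank is $M$ and, for fixed $M$,

$$L(N)=\Theta(N^M),$$

compared with the general bound $O(N^{2M-1})$. Scanning by $k$ priority functions would give $L(N)\leqslant k(N+1)$, so for $M\geqslant2$ no finite number suffices.

For homogeneous scores such as these, the lower bounds do not depend on fractional counts. Each forcing construction involves finitely many strict inequalities, so its records can be made rational and then scaled to be integers.

## 6. Conclusions

For regular scores on an open convex cone, LTSS is equivalent to directional quasi-convexity together with single crossing of the normals. The two conditions have separate roles. The first decides whether complete lists have polynomial size or must contain every subset. Once it holds, the normals determine the remaining cost: their width is the number of priority functions required and, for tame scores, their rank is the exponent of the list size.

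Our necessity results use the freedom to vary every co-ordinate of a record. They do not cover scores that depend explicitly on $|S|$, or scores and priorities that change with the totals of the data set, as Kulldorff's original statistic does. The order $N^r$ is a lower bound for complete lists and is not claimed for the running time of arbitrary algorithms. A characterization that includes dependence on $|S|$ remains open.
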